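# The Price of Logarithmic Time Multiclass Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast a boosted $k$-class predictor can be in a given amount of space. Under the weak hypothesis assumption of Choromanska and Langford with advantage $\gamma$, the optimal prediction time with $S$ hypotheses is
$$\max\left\{1,\ k\exp\left(-\Theta\left(\gamma\sqrt{\ln k\,\ln S}\right)\right)\right\},$$
up to factors polynomial in $\ln k$ and $1/\gamma$. This holds for all $S\ge\tilde O(k^2/\gamma^2)$, and $\Omega(k^2)$ hypotheses are necessary at any speed. The lower bound is unconditional and allows any way of combining hypotheses. It also holds for arbitrary programs with $S$ bits of memory, on problems which one-against-all solves perfectly. The upper bound comes from a new forest algorithm based on Rényi entropy. Thus logarithmic time costs space $k^{\Theta(1/\gamma^2)}$, while a fixed polynomial amount of space buys a speedup of $k^{\Theta(\gamma)}$.

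## 1 Introduction

This paper concerns the cost of predicting one of $k$ labels when $k$ is very large. One-against-all stores $k$ classifiers and evaluates all of them on each example. A label has only $\log_2k$ bits, so one may hope to keep the space nearly linear and make the time logarithmic.

Choromanska and Langford [1] approached this goal through boosting. They introduced an objective $J(h)$ which measures how well a binary hypothesis $h$ partitions the labels. They assumed a weak learner which achieves $J(h)\ge2\gamma$, and sought a tree with $O(k)$ nodes and depth $O(\log k)$. Their theorem gives $k^{O(1/\gamma^2)}$ nodes for constant leaf entropy.

One might blame this exponent on the use of a tree. With two classes, branching programs replace an exponential dependence on $1/\gamma^2$ by a polynomial one [4]. With many classes, forests, output codes, hashing and candidate lists offer further ways to share work.

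Can any of them give logarithmic time in small space? We show that none can, and we find what is achievable instead. With space $S$, the optimal time is
$$k\exp\left(-\Theta\left(\gamma\sqrt{\ln k\,\ln S}\right)\right)$$
until it becomes logarithmic. Theorem 3 is the precise statement. Three cases illustrate it.

1. For fixed small $\gamma$, time $k^{1-\epsilon}$ requires space $k^{\Omega(\epsilon^2/\gamma^2)}$. Even time $\sqrt k$ therefore needs the exponent $1/\gamma^2$.
2. For fixed small $\gamma$ and space $k^3$, the optimal time is $k^{1-\Theta(\gamma)}$.
3. For $\gamma=1/\ln k$, any polynomial amount of space forces time $\Omega(k/\ln^4k)$. On our hard problems, one-against-all is then optimal up to logarithmic factors.

The lower bound rests on a feature of weak learning. A few hypotheses can partition almost every distribution while saying little about the label. In our construction, each distribution on which they fail puts noticeable mass on a few labels or on a tiny region. A hypothesis which is useful only on those labels, or only in that region, then satisfies the assumption. A predictor must either try many of the first kind or store very many of the second.

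Section 2 presents the lower bound and Section 3 the algorithm. All proofs are in the Supplementary Material. As far as we know, the new contributions are the lower bound for arbitrary predictors, the accuracy guarantee for shallow trees, and the resulting trade-off.

### 1.1 Prior Work

Kearns and Mansour [3] showed that top-down tree growth is a boosting algorithm. Multiclass versions appear in [5, 1, 2], and each bounds the size of a tree from above. Daumé et al. [2] ask for the accuracy of one-against-all, logarithmic time and linear space together. They note that the node merging of Mansour and McAllester [4] does not extend to many classes. Our result shows that weak learning alone cannot deliver these three properties by any method.

Other work studies the number of boosting rounds, online sample complexity, and parallel training [6, 7, 8, 9]. It does not give a trade-off between the hypotheses stored and the hypotheses evaluated on one example.

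Our curve has the same shape as the hashing trade-off for near neighbor search of Andoni, Laarhoven, Razenshteyn and Waingarten [10]. We borrow the geometry of random codewords and caps from that setting. Their lower bound for the full curve concerns a restricted class of data structures, and other structures can beat it [11]. Known general polynomial lower bounds for near neighbor search are conditional [12]. Unconditional cell-probe bounds are far smaller; see [13] for a recent account. We avoid that difficulty by counting the features read from an example which is longer than the memory.

Several parts of our algorithm are known. Its potential is the one in Arimoto's conditional Rényi entropy [14]. Reweighting classes before calling the weak learner goes back to [3]. Building a candidate list by retraining on uncovered examples follows Brukhim et al. [15]. Scoring only a candidate list is the one-against-some idea of [2]. Our last stage is pairwise elimination [16] with classifiers trained by AdaBoost [17].

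## 2 Framework and theoretical analysis

We first fix the model, then construct the hard problems and bound the accuracy of every fast predictor on them.

### 2.1 Setting

A *problem* consists of a finite set $\mathcal X$, a labeling $f:\mathcal X\to[k]$ with $k\ge2$, a distribution $P$ on $\mathcal X$, and a class $\mathcal H$ of hypotheses with values in $\{-1,1\}$. Accuracy and error are measured under $P$, which may be a training sample.

Given a distribution $Q$ on $\mathcal X$ and a hypothesis $h$, let $\pi_i$ be the probability of label $i$. Let $b_i=Q(h=1\mid i)$ and $\beta=Q(h=1)$. The objective of [1] is
$$J_Q(h)=2\sum_i\pi_i|b_i-\beta|=\sum_i\pi_i\big|\mathbb E_Q[h\mid i]-\mathbb E_Q[h]\big|=4\sum_i\pi_i(\beta-b_i)_+ .\tag{1}$$
The last form uses $\sum_i\pi_i(b_i-\beta)=0$. It shows that if $h=-1$ whenever the label is outside a set $I$, then
$$J_Q(h)\ge4\beta\,(1-\pi(I)).\tag{2}$$

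**Definition 1 (Weak Hypothesis Assumption).** A problem has *advantage* $\gamma\in(0,1/2]$ if, for every distribution $Q$ on $\mathcal X$ with $\max_i\pi_i\le1/2$, some $h\in\mathcal H$ has $J_Q(h)\ge2\gamma$. A *weak learner* returns such an $h$.

The assumption in [1] ranges over all $Q$. Some restriction is needed, because $J_Q=0$ when $Q$ has a single label. The choice of restriction matters little for our hard problems. They contain every class indicator, so a majority label $i$ gives $J_Q\ge2(1-\pi_i)$, and no function exceeds $4(1-\pi_i)$. The balance condition of [1] follows up to a factor of two, since $J_Q(h)\le4\min(\beta,1-\beta)$.

**Definition 2 (Time and size).** A *predictor of time $T$* is a binary decision tree of depth at most $T$, with hypotheses at its internal nodes and labels at its leaves. Its *size* is the number of distinct hypotheses it uses.

This tree only records behavior, and we do not charge for its nodes. Any procedure which holds $S$ hypotheses and adaptively evaluates at most $T$ of them unrolls into a predictor of size at most $S$. Its other computation and storage are free.

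A short program might generate many hypotheses on demand, so we also consider a second measure of space.

**Definition 3 (Memory).** A *scheme of memory $S$ and time $T$* is a list of $2^S$ predictors of time $T$. The list may be random, but is chosen before the problem is given. Its accuracy is the expected accuracy of the best predictor in the list.

When $\mathcal H$ consists of Boolean features, every program which loads an $S$-bit model and reads at most $T$ features gives such a scheme. The algorithm which trains the model may know the entire problem and take unlimited time.

### 2.2 A hard problem and analysis of its partitions

Fix $0<\gamma\le1/24$ and an integer $S\ge k$. Set
$$n=\left\lceil\frac1\gamma\sqrt{\frac{\ln(kS)}{\ln k}}\right\rceil,\qquad m=\lceil n\ln k\rceil,\qquad\delta=\frac1{kS}.$$
Let $\mathcal B$ be the family of nonempty sets of at most $n$ labels. Given codewords $c_1,\dots,c_k\in\{-1,1\}^m$, each $B\in\mathcal B$ defines a region
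$$A_B=\Big\{z\in\{-1,1\}^m:\ \sum_{i\in B}\langle c_i,z\rangle\ge4\gamma nm\Big\}.$$

**Lemma 1.** The codewords can be chosen so that $|A_B|\le\delta2^m$ for all $B\in\mathcal B$.

Fix such codewords. An example is generated from a uniformly random pair $(y,z)\in[k]\times\{-1,1\}^m$ subject to
$$\langle c_y,z\rangle\ge12\gamma m.\tag{3}$$
Its label is $y$. Each label has the same number $V$ of compatible vectors $z$.

Let $\mathcal I$ be the family of nonempty prefixes and suffixes of $1,\dots,k$. There is one problem for each *key map* $\kappa:\mathcal B\times\mathcal I\to[k]$. Its examples have three kinds of $\pm1$ features.

- The *code features* are $z_1,\dots,z_m$.
- For each $B\in\mathcal B$, a *set feature* equals $1$ exactly when $y\in B$.
- For each $(B,I,r)\in\mathcal B\times\mathcal I\times[k]$, a *local feature* equals $1$ exactly when $z\in A_B$, $y\in I$ and $r=\kappa(B,I)$.

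The set $\mathcal X$ consists of the resulting feature vectors, and the hypotheses are the individual features. The features determine $(y,z)$, so the labeling is well defined. The singleton set features give a perfect one-against-all classifier.

**Lemma 2.** For every $\kappa$, this problem has advantage $\gamma$.

### 2.3 Quality of an arbitrary predictor

Write
$$W=\gamma\sqrt{\ln k\,\ln S},\qquad\varepsilon(T)=\frac{(T+1)\,e^{250W}}{\gamma^4k}.$$

**Theorem 1.** Let $k\ge2$, $0<\gamma\le1/24$, and let $S\ge k$ be an integer. There is a finite family of problems on $d\le S^{2/\gamma}$ Boolean features, with the features as hypotheses, such that the following hold.

(a) Every problem has advantage $\gamma$, and every class indicator is a hypothesis.

(b) Every predictor of size at most $S$ and time $T$ has accuracy at most $\varepsilon(T)$ on every problem in the family.

(c) Every scheme of memory $S$ and time $T$ has accuracy at most $\varepsilon(T)$ on some problem in the family.

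The same statements hold for a family with $\mathcal X\subset\mathbb R^d$ and $\mathcal H$ the class of all linear classifiers.

We sketch the proof. Reveal $z$ for free. This improves the odds of guessing the label by a factor of at most $2^m/V$, roughly $e^{O(\gamma^2m)}=e^{O(W)}$. Each set feature tests at most $n$ labels. Each local feature helps on at most a $\delta$ fraction of the vectors $z$, so $S$ of them almost never help. The keys prevent a short program from locating many more useful local features than it can store. Finally, a random rescaling of the features makes each linear classifier behave like a single feature.

If the class indicators are not available, Definition 1 can force quadratic size regardless of time.

**Lemma 3.** For every $k\ge2$ there is a problem with advantage $1/24$ on which every predictor of size $S$ has error at least $\frac12-\frac S{k(k-1)}$.

## 3 The Rényi Forest Algorithm

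The algorithm grows many shallow trees, each of which proposes one label. Pairwise classifiers then choose among the proposals. The main task is to make a tree of limited depth as accurate as possible, even when that accuracy is small.

Consider a tree grown on a distribution $P'$. For a node $v$ and an exponent $p>1$, define
$$w_v(i)=P'(x\text{ reaches }v,\ f(x)=i),\qquad q_v(i)=\frac{w_v(i)^p}{\|w_v\|_p^p}.$$
We present the classes to the weak learner in the proportions $q_v$. This directs its effort toward the labels which are already ahead. The next lemma, in which $\circ$ is the coordinatewise product, measures the gain.

**Lemma 4.** Let $0<\gamma\le1/2$ and $1<p\le1/\gamma$. Let $w\ne0$ be a nonnegative vector and $q_i=w_i^p/\|w\|_p^p$. Suppose $b\in[0,1]^k$ and $\beta=\sum_iq_ib_i$ satisfy $\sum_iq_i|b_i-\beta|\ge\gamma$. Then
$$\|w\circ b\|_p+\|w\circ(1-b)\|_p\ge e^{(p-1)\gamma^2/35}\,\|w\|_p.$$

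A larger $p$ gives faster progress, but makes one label dominate $q_v$ sooner. For an integer depth $D\ge\ln k$ we balance the two effects by setting $U=\gamma\sqrt{D\ln k}$ and
$$p=\begin{cases}\max\{2,(\ln k)/U\}&\text{if }U\le35\ln k,\\ 1+1/\log_2k&\text{otherwise.}\end{cases}\tag{4}$$
For a target error $\alpha\in(0,1)$, set
$$a=\frac15\min\left\{1,\frac{e^{U/70}}k\right\},\qquad N=\left\lceil\frac{\ln(2/\alpha)}a\right\rceil,\qquad R=\left\lceil\frac{\ln(2k/\alpha)}{2\gamma^2}\right\rceil.$$

---

**Algorithm 1: Rényi forest**

**Input:** distribution $P$, weak learner, depth $D$, target error $\alpha$.

**Subroutine GrowTree$(P')$**

1. Start with a single leaf.
2. While a leaf $v$ has depth less than $D$, $w_v\ne0$ and $\max_iq_v(i)\le1/2$, split it with the weak learner's hypothesis for
$$Q_v=\sum_iq_v(i)\,P'(\,\cdot\mid x\text{ reaches }v,\ f(x)=i).$$
3. Label each leaf $v$ with a maximizer of $w_v(i)$.

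**Subroutine Duel$(i,j)$**

1. Let $P_{ij}$ be $P$ conditioned on labels $i,j$. Let $\sigma=1$ on class $i$ and $\sigma=-1$ on class $j$. Set $F=0$.
2. Repeat $R$ times:
   - Add a constant to $F$ so that both classes contribute equally to $\mathbb E_{P_{ij}}e^{-\sigma F}$.
   - Obtain $h$ from the weak learner for $Q\propto P_{ij}e^{-\sigma F}$.
   - Add $2\gamma\,\mathrm{sign}(\mathbb E_Q[\sigma h])\,h$ to $F$.
3. Return the rule which chooses $i$ if $F(x)>0$ and $j$ otherwise.

**Training.** For $t=1,\dots,N$, run GrowTree on $P$ conditioned on all earlier trees being wrong. Stop early if that event has probability zero. Run Duel for each pair of labels of positive probability. A label of probability zero loses to any label of positive probability, and ties between labels of probability zero are arbitrary.

**Prediction.** Let the first tree's proposal be the champion. Play each later, different proposal against the current champion and keep the winner. Output the last champion.

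---

**Lemma 5.** On a problem with advantage $\gamma$, GrowTree$(P')$ has accuracy at least $a$ under $P'$, for every $P'$.

**Theorem 2.** On a problem with advantage $\gamma$, Algorithm 1 has error at most $\alpha$, time at most $N(D+R)$, and size at most $N2^D+k^2R/2$.

The algorithm does not use the free computation allowed by Definition 2. Prediction takes $O(1)$ word operations per hypothesis evaluated. Each duel is a threshold on an unweighted vote, so the model takes $O(1)$ words per node or vote, besides the hypotheses themselves. The size bound also bounds the number of weak learner calls.

### 3.1 Optimality

Let $T^*(k,\gamma,S)$ be the least $T$ such that every $k$-class problem with advantage $\gamma$ has a predictor of size at most $S$, time $T$ and error at most $1/4$.

**Theorem 3.** Let $k\ge2$ and $0<\gamma\le1/24$. If $S<k(k-1)/4$, then $T^*=\infty$. If $S\ge k^2\ln(8k)/\gamma^2$, then with $W=\gamma\sqrt{\ln k\,\ln S}$,
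$$\tfrac34\gamma^4\,ke^{-250W}-1\ \le\ T^*(k,\gamma,S)\ \le\ O\!\left(\frac{\ln k}{\gamma^2}\right)\max\left\{1,\ ke^{-W/100}\right\}.$$

## 4 Conclusion

Weak partitions do not give logarithmic time in linear space, whatever the architecture. They do give a trade-off between time and space, which a forest followed by pairwise elimination attains up to the constant in the exponent.

Several questions remain. We have not determined that constant. Our algorithm is a batch procedure, and we do not give an online version. Our hard examples have more features than the predictor has bits, and the version for linear classifiers uses features of widely varying magnitude. The lower bound therefore does not settle low-dimensional problems with a Euclidean margin, which are closely tied to near neighbor search. A guarantee of logarithmic time in linear space must use some structure beyond weak learnability and the success of one-against-all.

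---

# Supplementary Material

## 5 Proof of Lemma 1

Choose all codeword entries independently and uniformly, and write $c_B=\sum_{i\in B}c_i$. Each coordinate $s$ of $c_B$ is a sum of at most $n$ independent signs. With $g$ a standard Gaussian,
$$\mathbb E\,e^{s^2/(4n)}=\mathbb E_g\mathbb E_s\,e^{gs/\sqrt{2n}}\le\mathbb E_g\,e^{g^2/4}=\sqrt2.$$
The $m$ coordinates are independent, so Markov's inequality gives
$$\Pr\big[\|c_B\|_2^2>8nm\big]\le2^{m/2}e^{-2m}.$$
We have $|\mathcal B|\le k^n\le e^m$ and $(\sqrt2/e)^m<1$. Hence some choice of codewords has $\|c_B\|_2^2\le8nm$ for every $B$. For this choice, Hoeffding's inequality for uniform $z$ gives
$$\frac{|A_B|}{2^m}\le\exp\left(-\frac{(4\gamma nm)^2}{16nm}\right)=e^{-\gamma^2nm}\le e^{-\gamma^2n^2\ln k}\le\frac1{kS}.\qquad\square$$

## 6 Proof of Lemma 2

Let $Q$ be any distribution on pairs satisfying (3), with $\max_i\pi_i\le1/2$. Call the $\min(n,k)$ most probable labels *heavy*.

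*Case 1: the heavy labels have total mass at least $3\gamma$.* Add labels to a set $B$ in decreasing order of mass until $\pi(B)\ge3\gamma$. Then $B\in\mathcal B$. Either $B$ is a singleton or $\pi(B)<6\gamma$, so $\pi(B)\le1/2$. By (2), its set feature has
$$J_Q\ge4\pi(B)(1-\pi(B))\ge6\gamma.$$

*Case 2: the heavy labels have total mass less than $3\gamma$.* We may assume that $J_Q(z_j)<2\gamma$ for every code feature. Let $\bar z=\mathbb E_Q[z]$. By (1) and (3),
$$2\gamma m>\sum_jJ_Q(z_j)\ge\sum_j\sum_i\pi_i\,c_{ij}\big(\mathbb E_Q[z_j\mid i]-\bar z_j\big)\ge12\gamma m-\sum_i\pi_i\langle c_i,\bar z\rangle.$$
Since $|\langle c_i,\bar z\rangle|\le m$, the heavy labels contribute less than $3\gamma m$ to the last sum. Therefore
$$\sum_{i\text{ not heavy}}\pi_i\langle c_i,\bar z\rangle>7\gamma m.$$

The weights in this sum lie in $[0,1/n]$ and total at most $1$. A linear function of such weights is maximized by putting weight $1/n$ on its largest positive coefficients, at most $n$ of them. So there is $B\in\mathcal B$ for which
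$$Y=\frac1{nm}\sum_{i\in B}\langle c_i,z\rangle$$
has mean greater than $7\gamma$ under $Q$. As $Y\le1$, we have $\mathbb E_QY\le4\gamma+Q(Y\ge4\gamma)$. Thus $Q(z\in A_B)\ge3\gamma$.

Every label has mass less than $3\gamma\le1/8$. Take the shortest prefix of $1,\dots,k$ with mass at least $1/3$. Both it and its complementary suffix have mass at most $2/3$. One of the two, say $I$, satisfies
$$\beta:=Q(z\in A_B,\ y\in I)\ge3\gamma/2.$$
By (2), the local feature $(B,I,\kappa(B,I))$ has $J_Q\ge4\cdot\frac{3\gamma}2\cdot\frac13=2\gamma$. $\square$

## 7 Proof of Theorem 1

We use the problems of Section 2.2. Lemma 2 and the singleton set features give part (a).

**Parameters.** Let $u=\sqrt{\ln k\ln S}/\gamma=W/\gamma^2$. Then $u\ge24\ln k\ge16$. Since $S\ge k$,
$$u\le n\ln k\le\sqrt2\,u+\ln k\le1.46u.$$
It follows that
$$m\ge16,\qquad m+1\le1.6u,\qquad n+2\le3u.$$
The number of features satisfies
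$$d\le m+k^n+2k^{n+2}\le k^{n+4}\le e^{2u}\le S^{2/\gamma}.$$

Next we bound $V$. Put $j=\lceil(1+12\gamma)m/2\rceil\le m$ and $\theta=2j/m-1$, so that $12\gamma\le\theta\le12\gamma+2/m$. Every $z$ which agrees with $c_y$ in exactly $j$ places satisfies (3). The standard bound on the size of a type class [18] is
$$\binom mj\ge\frac{2^m}{m+1}\exp\left(-m\,\mathrm{KL}\left(\tfrac{1+\theta}2\,\Big\|\,\tfrac12\right)\right).$$
The divergence is at most $\theta^2$, by $\ln(1+t)\le t$. Also $m\theta^2\le144\gamma^2m+48\gamma+4/m$, and $48\gamma+4/m\le9/4<\ln10$. Hence
$$\frac{2^m}V\le10(m+1)e^{144\gamma^2m}\le16u\,e^{231W}.$$
Using $e^{10W}\ge50W^2$, we obtain
$$\frac{2^m}V(n+2)\le\frac{48W^2e^{231W}}{\gamma^4}\le\frac{e^{250W}}{\gamma^4}.\tag{5}$$

**Blank runs.** Fix a predictor of time $T$. Its *blank run* on $z\in\{-1,1\}^m$ is the path obtained by answering code features according to $z$ and answering $-1$ to all other features. This path depends on neither $y$ nor $\kappa$.

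Call $z$ *lucky* if its blank run reads a feature $(B,I,\kappa(B,I))$ with $z\in A_B$. Let $\lambda$ be the fraction of lucky vectors in $\{-1,1\}^m$.

Suppose $z$ is not lucky. The set features in its blank run cover at most $Tn$ labels. For any other label $y$ compatible with $z$, every answer in the blank run is the true one, so the predictor outputs the label at the end of that run. It is therefore correct on $(y,z)$ for at most $Tn+1$ values of $y$.

For lucky $z$ there are at most $k$ such values. Every compatible pair has probability $1/(kV)$, so
$$\text{accuracy}\le\frac{2^m}V\left(\lambda+\frac{Tn+1}k\right).\tag{6}$$

**Bounded size.** If the predictor uses at most $S$ features, then the lucky vectors lie in at most $S$ regions. Lemma 1 gives $\lambda\le S\delta=1/k$ for every $\kappa$.

**Bounded memory.** We use the usual argument against advice: concentration for one predictor, followed by a maximum over the list.

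Choose the values of $\kappa$ independently and uniformly. For a fixed predictor, let $Z_{B,I}$ be the fraction of all $z$ such that $z\in A_B$ and the blank run on $z$ reads $(B,I,\kappa(B,I))$. This variable depends only on $\kappa(B,I)$. The variables $Z_{B,I}$ are therefore independent, and they lie in $[0,\delta]$.

Each blank run tries at most $T$ keys, each correct with probability $1/k$. Thus
$$\lambda\le\sum_{B,I}Z_{B,I},\qquad\sum_{B,I}\mathbb E\,Z_{B,I}\le\frac Tk.$$
Since $e^t\le1+2t$ on $[0,1]$,
$$\mathbb E\,e^{\lambda/\delta}\le\prod_{B,I}\left(1+\frac{2\,\mathbb E Z_{B,I}}\delta\right)\le e^{2T/(k\delta)}.$$
For a list of $2^S$ predictors with lucky fractions $\lambda_s$, Jensen's inequality gives
$$\mathbb E_\kappa\max_s\lambda_s\le\delta\ln\sum_s\mathbb E\,e^{\lambda_s/\delta}\le\delta S\ln2+\frac{2T}k\le\frac{2T+1}k.$$

By (6), the accuracy in the case of bounded size, and the best accuracy averaged over $\kappa$ in the case of bounded memory, are both at most
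$$\frac{2^m}V\cdot\frac{T(n+2)+2}k\le\varepsilon(T)-\frac1k.\tag{7}$$
The inequality uses (5), $n\ge1$ and $V\le2^m$. For a random list, average (7) over the list and then choose a $\kappa$ which is no better than average. This proves (b) and (c) for Boolean features.

**Linear classifiers.** A linear classifier outputs $1$ exactly when $\omega_0+\sum_j\omega_jx_j>0$. We may assume $T\le k$, since otherwise $\varepsilon(T)>1$. Set
$$K=d+1,\qquad M=k\,2^{S+k}\,d(d+1).$$
Replace each Boolean example $x$ by $(K^{\nu_1}x_1,\dots,K^{\nu_d}x_d)$, where $\nu$ is uniform on $[M]^d$ and independent of $x$.

The signs of the coordinates are linear classifiers, and they recover the Boolean features. Every distribution on the new domain induces one on the old domain by taking signs. So (a) still holds.

Fix a linear classifier, put $\nu_0=0$, and consider the numbers $|\omega_j|K^{\nu_j}$ for $0\le j\le d$. Take $j<l$ with $\omega_j,\omega_l\ne0$. Given $\nu_j$, at most two values of $\nu_l$ put the ratio of these two numbers in $(1/K,K)$. Hence, with probability at least $1-d(d+1)/M$, no such ratio occurs.

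When no such ratio occurs, the largest nonzero term exceeds the sum of all the others in absolute value. For that $\nu$, the classifier is constant or equals some $\pm x_j$, simultaneously for all $x\in\{-1,1\}^d$. A classifier with no nonzero term is constant as well.

A predictor of size at most $S$, or a list of $2^S$ predictors of time $T$, uses at most $2^{S+k}$ classifiers. With probability at least $1-1/k$ over $\nu$, all of them simplify in this way. This event does not depend on $\kappa$.

For each such $\nu$ we obtain predictors over Boolean features with no larger size or time, so (7) applies. The other values of $\nu$ add at most $1/k$ to the accuracy. This proves (b). For (c), use in addition
$$\mathbb E_\kappa\max_s\mathbb E_\nu[\,\cdot\,]\le\mathbb E_\nu\mathbb E_\kappa\max_s[\,\cdot\,].\qquad\square$$

## 8 Proof of Lemma 3

The examples are pairs $(y,e)$, where $e$ is a two-element subset of $[k]$ and $y\in e$. The label is $y$, and $P$ is uniform. There are two kinds of hypotheses:

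- for each $B\subseteq[k]$, the hypothesis $h_B$ which equals $1$ exactly when $e\subseteq B$;
- the indicator of each single example.

Only the second kind can distinguish the two examples which share a set $e$. A predictor of size $S$ therefore errs on at least $\binom k2-S$ of the $k(k-1)$ examples.

It remains to check the advantage. Let $\max_i\pi_i\le1/2$, and suppose first that $\mathbb E_Q[\pi(e)]<5/6$. Choose $B$ uniformly, and let $s_i=1$ for $i\in B$ and $s_i=-1$ otherwise. Then $\mathbb E_B[s_i\mathbf 1(e\subseteq B)]=\frac14\mathbf 1(i\in e)$. By (1),
$$\mathbb E_B\,J_Q(h_B)\ge2\,\mathbb E_B\sum_i\pi_is_i(b_i-\beta)=\tfrac12\big(1-\mathbb E_Q[\pi(e)]\big)>\tfrac1{12}.$$

Otherwise, the pair $e^*$ of the two most probable labels has $\pi(e^*)\ge5/6$. Every other pair has mass at most $1/2+1/6=2/3$. Since $\mathbb E_Q[1-\pi(e)]\le1/6$, we get $Q(e=e^*)\ge1/2$. Some single example then has mass at least $1/4$, and by (2) its indicator has $J_Q\ge1/2$. $\square$

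## 9 Proof of Lemma 4

Replacing $b$ by $1-b$ if needed, assume $\beta\ge1/2$. Let $r_i=b_i/\beta\in[0,2]$. Then
$$\mathbb E_q\,r=1,\qquad\mathbb E_q(r-1)_+\ge\gamma/2.$$
For $t\in[0,2]$ we have
$$t^p\ge1+p(t-1)+\tfrac14p(p-1)(t-1)_+^2.$$
For $t\le1$ this is convexity. On $[1,2]$ it follows from Taylor's theorem, because the second derivative of $t^p$ is at least $p(p-1)/2$ there.

Taking expectations and applying Jensen's inequality to the square gives $\mathbb E_q\,r^p\ge1+\xi$, where $\xi=p(p-1)\gamma^2/16\le1/16$. Therefore
$$(\mathbb E_q\,r^p)^{1/p}\ge1+\frac{\ln(1+\xi)}p\ge1+\frac\xi{p(1+\xi)}\ge1+\frac{(p-1)\gamma^2}{17}.$$
Also $(\mathbb E_q(1-b)^p)^{1/p}\ge1-\beta$. Thus
$$\frac{\|w\circ b\|_p+\|w\circ(1-b)\|_p}{\|w\|_p}=\beta(\mathbb E_q\,r^p)^{1/p}+(\mathbb E_q(1-b)^p)^{1/p}\ge1+\zeta,$$
where $\zeta=(p-1)\gamma^2/34\le1/68$. Finally, $\ln(1+\zeta)\ge\zeta/(1+\zeta)\ge(p-1)\gamma^2/35$. $\square$

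## 10 Proof of Lemma 5

The exponent in (4) satisfies $1<p\le1/\gamma$. Indeed $1+1/\log_2k\le2\le1/\gamma$, and $(\ln k)/U\le1/\gamma$ because $D\ge\ln k$. Put $\eta=(p-1)\gamma^2/35$.

Suppose node $v$ is split by $h$. Reweighting the classes does not change the conditional probabilities $b_i$ of $h=1$. The children therefore have vectors $w_v\circ b$ and $w_v\circ(1-b)$. The weak learner guarantees the hypothesis of Lemma 4.

Induction over the splits gives the following bound for the final leaves $l$:
$$\sum_le^{-\eta\,\mathrm{depth}(l)}\|w_l\|_p\ge\|w_{\mathrm{root}}\|_p\ge k^{1/p-1}.\tag{8}$$

The accuracy of the tree is $\sum_l\|w_l\|_\infty$. Discard leaves with $w_l=0$, and call a leaf *settled* if $\max_iq_l(i)>1/2$. A settled leaf has $\|w_l\|_\infty\ge\frac12\|w_l\|_p$. Every other leaf has depth $D$ and satisfies $\|w_l\|_\infty\ge k^{-1/p}\|w_l\|_p$. So (8) gives
$$\text{accuracy}\ge\min\left\{\tfrac12,\ e^{\eta D}k^{-1/p}\right\}k^{1/p-1}\ge\frac1{2k}\min\left\{k^{1/p},\ e^{\eta D}\right\}.$$

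If $U\le35\ln k$, then
$$\frac{\ln k}p=\min\left\{\frac{\ln k}2,\ U\right\}\ge\frac U{70},\qquad\eta D\ge\frac{p\gamma^2D}{70}\ge\frac U{70}.$$
The accuracy is then at least $e^{U/70}/(2k)\ge a$.

If $U>35\ln k$, then $k^{1/p-1}\ge k^{-(p-1)}=1/2$ and $\eta D>35\ln2$. Since $\sum_l\|w_l\|_p\le1$, the unsettled leaves contribute at most $2^{-35}$ to (8). The settled leaves alone give accuracy at least $\frac12(\frac12-2^{-35})\ge\frac15\ge a$. $\square$

## 11 Proof of Theorem 2

By Lemma 5, each tree is correct on at least an $a$ fraction of the mass missed by all earlier trees. The probability that no tree proposes the true label is at most $(1-a)^N\le\alpha/2$.

Now consider Duel$(i,j)$ and its loss $L=\mathbb E_{P_{ij}}e^{-\sigma F}$, which starts at $1$. Suppose the two classes contribute $L_i$ and $L_j$. Adding $\frac12\ln(L_i/L_j)$ to $F$ balances them and changes the loss to $2\sqrt{L_iL_j}\le L$.

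The distribution $Q$ then gives each class mass $1/2$, so the weak learner applies. It returns $h$ with
$$|\mathbb E_Q[\sigma h]|=|b_i-b_j|=J_Q(h)\ge2\gamma.$$
By Hoeffding's lemma, the update multiplies $L$ by at most $e^{-4\gamma^2+2\gamma^2}=e^{-2\gamma^2}$. After $R$ rounds, the error under $P_{ij}$ is at most $L\le\alpha/(2k)$.

The probability that the true label would lose any of its duels is therefore at most
$$\frac\alpha{2k}\sum_{i<j}P\big(f(x)\in\{i,j\}\big)\le\frac\alpha2.$$
Outside these two failure events, the true label becomes champion when it is first proposed and remains champion. So the error is at most $\alpha$.

Prediction evaluates at most $N$ trees of depth $D$ and at most $N$ duels of $R$ hypotheses each. Each tree has fewer than $2^D$ internal nodes, and there are at most $k^2/2$ duels. This gives the time and size bounds. $\square$

## 12 Proof of Theorem 3

Lemma 3 gives $T^*=\infty$ for $S<k(k-1)/4$. For the lower bound, Theorem 1(b) shows that accuracy $3/4$ requires $\varepsilon(T)\ge3/4$.

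For the upper bound, run Algorithm 1 with $\alpha=1/4$ and
$$D=\min\left\{\left\lfloor\tfrac12\log_2S\right\rfloor,\ \left\lceil\frac{4900\ln k}{\gamma^2}\right\rceil\right\}.$$
Since $S\ge576k^2$, we have $\lfloor\frac12\log_2S\rfloor\ge\frac12\ln S\ge\ln k$. Hence $D\ge\ln k$, and
$$U/70\ge\min\{W/100,\ \ln k\}.$$
It follows that $N=O(\max\{1,ke^{-W/100}\})$ and $D+R=O(\ln k/\gamma^2)$. Theorem 2 gives the time bound.

For the size, $a\ge1/(5k)$ implies $N\le11k$. So $N2^D\le11k\sqrt S\le S/2$. Also $R\le\ln(8k)/\gamma^2$, so $k^2R/2\le S/2$. The total size is at most $S$. $\square$
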